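# The Least Degree of a Polynomial Navigation Vector Field Without Exceptional Trajectories in Obstacle-Free 3D Space Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yao, Sun and Li guide a 3D nonholonomic robot to a target position and heading with a quadratic vector field (VF). That field fails on one ray, near which its paths become arbitrarily long. This paper determines the least degree at which the failure can be removed. In obstacle-free space, an explicit cubic VF brings every position to the target with the prescribed heading. The distance to the target decreases monotonically, and each path is shorter than ten times the initial distance. A heading controller, discontinuous at the reversed heading, transfers this convergence to the robot. Conversely, every VF of degree at most two fails on a set that contains a curve. For finitely many static, disjoint, compact obstacles with smooth boundaries and connected free space, we prove that some polynomial VF avoids the obstacles and has no exceptional position. Among $M\ge1$ obstacles diffeomorphic to balls, any such VF has degree at least $\sqrt{M+1}$ and an unstable target.

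## I. Introduction

A fixed-wing aircraft or an underwater vehicle moves along its own longitudinal axis, and tasks such as landing or docking prescribe the direction in which it must arrive. A velocity VF suits these tasks because it assigns a reference heading to each position. Polynomial VFs are especially convenient, since the heading and its derivatives are given by one formula on the whole workspace.

He, Yao, Sun and Li [1] extended the planar dipole field [2] to 3D in the form
$$F_{\rm dip}=(x^2-y^2-z^2,\ 2xy,\ 2xz).\tag{1}$$
Its integral curves reach the origin in the positive $x$-direction, except for the positive $x$-semiaxis, which escapes to infinity. Although this ray has measure zero, it affects the positions around it. A path starting at distance $\rho$ and at angle $\varphi$ from the ray has length $\rho(\pi-\varphi)/\sin\varphi$. Path lengths are therefore unbounded in every neighborhood of the target.

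However, the ray is not easy to remove. Any smooth field with rotational symmetry about the target heading leaves that axis invariant. A stable linearization does not help either, because it produces trajectories that enter from opposite sides.

Later work has improved other aspects of the method. The planar fields in [3], [4] satisfy curvature bounds, but they are defined piecewise and converge almost globally. The 3D controller in [5] uses spherical coordinates, which exclude a line through the target. The method in [6] removes the initial heading error of a 3D robot and inherits its convergence from a given nominal field. Among obstacles, navigation functions [7] and blended dipoles [2] leave an exceptional set of measure zero. In dynamical systems, planar polynomial fields with a globally attracting point have been classified up to topological equivalence [8], which does not record the direction of arrival.

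This paper asks how far the field (1) can be improved within the polynomial class. The contributions are as follows.

1. For obstacle-free space, we give a cubic navigation VF (N-VF) with no exceptional position, a globally asymptotically stable target, and path lengths bounded by a constant times the initial distance. We also give a controller that follows it (Theorems 1 and 2).
2. We prove that the exceptional set of every quadratic VF on $\mathbb R^3$ contains a curve (Theorem 3). Thus the exceptional set of (1) has the least possible dimension for its degree, and our field has the least possible degree.
3. For static smooth compact obstacles with connected free space, we prove that a polynomial obstacle avoidance VF (OA-VF) without exceptional positions exists. For ball-like obstacles we bound its degree from below (Theorem 4).

We are not aware of an earlier determination of this least degree, or of an earlier polynomial field with the property in item 3.

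Section II formulates the problem. Section III presents the cubic field and the controller, and Section IV proves the lower bound. Obstacles are treated in Section V, and Section VI concludes.

*Notations:* The standard basis of $\mathbb R^3$ is $e_x,e_y,e_z$, and $\phi_t$ is the flow of the VF under discussion. The index of an isolated zero of $F$ is the Brouwer degree of $F/\|F\|$ on a small sphere around it. The order of vanishing of a series is written $\operatorname{ord}$, with $\operatorname{ord}0=\infty$.

## II. Preliminaries and Problem Formulation

### A. Nonholonomic Robot Modelling

As in [1], the robot has position $p=(x,y,z)$ and attitude $R\in{\rm SO}(3)$, and
$$\dot p=v\,Re_x,\qquad \dot R=R\,\Omega^\wedge,\tag{2}$$
where $\Omega^\wedge a=\Omega\times a$. The inputs are the speed $v$ and the body angular velocity $\Omega$. After a rigid motion of the earth-fixed frame, the target is the origin and the desired heading is $e_x$.

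### B. Obstacles Description

Obstacles occur only in Section V, under the following assumption.

**Assumption 1.** The obstacles $O_1,\dots,O_M$ are static, pairwise disjoint, compact 3D submanifolds of $\mathbb R^3$ with smooth boundary. The free space $W=\mathbb R^3\setminus\bigcup_i\operatorname{int}O_i$ is connected and contains the origin in its interior.

### C. Problem Formulation

**Definition 1.** A point $p_0\ne0$ is *navigated* by $F$ if the solution of $\dot p=F(p)$, $p(0)=p_0$, exists for all $t\geq0$ and
$$p(t)\to0,\qquad F(p(t))/\|F(p(t))\|\to e_x\qquad(t\to\infty).$$
The *exceptional set* $\mathcal E(F)$ consists of the nonzero points that are not navigated.

The set $\mathcal E(F)$ is a union of orbits and contains every zero of $F$ other than the origin. Since $p(t)=-\int_t^\infty F(p(s))\,ds$, a navigated trajectory satisfies $p/\|p\|\to-e_x$.

**Motion Planning Problem.** Find the least degree of a polynomial VF with $\mathcal E(F)=\varnothing$. Under Assumption 1, decide whether a polynomial VF can navigate every point of $W\setminus\{0\}$ along a path in $W$.

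## III. Motion Planning in Obstacle-Free Environments

### A. Vector Field Design

The field below contracts the spheres around the target. On each small sphere, its tangential part has one source and one sink, and both approach the direction $-e_x$ as the sphere shrinks. Hence even a trajectory that follows the source arrives correctly.

**Theorem 1.** *Define the cubic N-VF*
$$F(p)=\|p\|^2\,(y-x,\ -x-y,\ -z)+(y+z)\,(0,\ -z,\ y).\tag{3}$$
*It has the following properties.*

1. *The distance $\rho=\|p\|$ satisfies $\dot\rho=-\rho^3$. In particular, the origin is the only zero and is globally asymptotically stable.*
2. *The integral curve from $p_0\neq0$ has length less than $10\|p_0\|$.*
3. *$\mathcal E(F)=\varnothing$. Along each nonzero trajectory, $F/\|F\|=e_x+O(\sqrt\rho)$ as $\rho\to0$, with a constant that depends on the trajectory.*

*Proof.* 1) Direct computation gives $p\cdot F=-\rho^4$.

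2) Let $C$ and $Q$ be the cubic and quadratic terms of (3). Then $\|C\|\le\sqrt2\rho^3=-\sqrt2\dot\rho$.

Let $\vartheta\in[0,\pi]$ be the angle between $(y,z)$ and $(-1,1)$. The function $g=\vartheta\sqrt{y^2+z^2}$, extended by zero on the $x$-axis, has Lipschitz constant $\Lambda=\sqrt{1+\pi^2}$ and satisfies $0\le g\le\pi\rho$. The field $Q$ rotates $(y,z)$ towards $(-1,1)$ at the rate $|y+z|$. Therefore $\dot g\le-\|Q\|+\Lambda\|C\|$ almost everywhere. Integration gives
$$\int_0^\infty\|F\|\,dt\le\big(\pi+\sqrt2(1+\Lambda)\big)\|p_0\|<10\|p_0\|.$$

3) Put $u=p/\rho=(X,Y,Z)$, $P=Y+Z$ and $\lambda=1/\rho$. Primes denote derivatives with respect to $\tau=\log\lambda$, which increases to infinity. Then
$$X'=Y,\qquad Y'=-X-\lambda ZP,\qquad Z'=\lambda YP,\qquad F=\rho^3(u'-u).\tag{4}$$
Since $Z'=\lambda YZ+\lambda Y^2$, the function $Z\exp(-\int\lambda Y\,d\tau)$ is nondecreasing. Thus there is $\varsigma\in\{1,-1\}$ with $\varsigma Z\ge0$ for all large $\tau$. We consider only such $\tau$.

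We first show that $u$ is eventually within $O(\lambda^{-1/2})$ of $-e_x$. Define
$$d=\sqrt{1+X},\qquad \nu=\sqrt{(1-X)/2},\qquad D=4d-\varsigma(Z-Y).$$
We have $0\le\nu\le1$ and $\sqrt{Y^2+Z^2}=\sqrt2\,d\nu$, so $2d\le D\le6d$. Also $\sqrt{Y^2+Z^2}\le\sqrt2|Z|+|P|$, and hence
$$-\varsigma Y=|Z|-\varsigma P\ge d\nu-2|P|.$$
By (4), $(Z-Y)'=X+\lambda P^2$. Wherever $d>0$, it follows that
$$-\varsigma D'=X+\lambda P^2-\frac{2\varsigma Y}{d}\ \ge\ 1-2\nu^2+2\nu+\lambda P^2-\frac{4|P|}{d}\ \ge\ 1-\frac4{\lambda d^2}.\tag{5}$$
In particular, $-\varsigma D'\ge1/2$ whenever $D\ge18e^{-\tau/2}$.

If $\varsigma=-1$, the inequality $D\ge18e^{-\tau/2}$ would persist once it held, and it would force $D\to\infty$. This is impossible because $D\le6\sqrt2$. If $\varsigma=1$ and $\tau$ is large, then $D-18e^{-\tau/2}$ has derivative at most $-1/4$ whenever it is nonnegative. In both cases $D<18\lambda^{-1/2}$ eventually. Consequently $1+X=O(1/\lambda)$, and $(\eta,\omega)=\sqrt\lambda\,(Y,Z)$ is bounded.

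In the time $s=2\sqrt\lambda$, equations (4) give
$$\frac{d\eta}{ds}=1-\omega(\eta+\omega)+O(1/s),\qquad \frac{d\omega}{ds}=\eta(\eta+\omega)+O(1/s).\tag{6}$$
The limit system, obtained by dropping the remainders, has exactly the equilibria $(0,\pm1)$. Along its solutions,
$$\frac d{ds}\Big(\omega e^{-(\eta^2+\omega^2)/2}\Big)=\eta^2e^{-(\eta^2+\omega^2)/2}.$$
A solution on which $\eta$ vanishes for an interval is constant. Thus the function in parentheses increases strictly on every nonconstant solution.

A bounded solution of an asymptotically autonomous system converges to an equilibrium if the limit system has a strict Lyapunov function and finitely many equilibria [9, Cor. 6.6]. Therefore $(\eta,\omega)\to(0,\omega_0)$ with $\omega_0=\pm1$.

The Jacobian at $(0,\omega_0)$ has trace $-\omega_0$ and determinant $2$, so this point is a hyperbolic sink or source. In a suitable quadratic norm, the deviation $\delta$ from it eventually satisfies
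$$\omega_0\,\frac{d|\delta|}{ds}\le-c|\delta|+\frac Ks,\qquad c,K>0.$$
For $\omega_0=1$ this gives $\delta=O(1/s)$. For $\omega_0=-1$, a value $|\delta|>K/(cs)$ would make $|\delta|$ increase forever, so again $\delta=O(1/s)$.

Now $X'=Y$, $Y'=-X-\omega(\eta+\omega)$ and $Z'=\eta(\eta+\omega)$ are all $O(1/s)$, as are the right sides of (6). Since $d/d\tau=(s/2)\,d/ds$, we obtain
$$u=-e_x+O(\sqrt\rho),\qquad u'=O(\sqrt\rho),\qquad u''=O(1).\tag{7}$$
The last identity in (4) completes the proof. ∎

**Remark 1.** The trajectories enter along the cusp $y=0$, $z^2=-x^3$, whose two branches are tangent to the same half-line. No curvature bound is claimed. By (7), the turning rate is nevertheless bounded on each path when the speed is proportional to $\rho$.

### B. Controller Design

In [1], the N-VF is completed by two orthogonal fields to form a reference attitude. The following form of a classical degree argument [10, §52] shows that this step must change once the exceptional ray is removed.

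**Lemma 1.** *Let $F$ be a $C^1$ VF on $\mathbb R^3$, and let $W$ be a closed set with bounded complement. Suppose that $F$ has finitely many zeros in $W$, and that every trajectory from $W$ stays in $W$ and converges to one of them. Then $F/\|F\|$ has Brouwer degree $-1$ on all large spheres centered at the origin.*

*Proof.* Let $B$ be an open ball containing these zeros and the complement of $W$. For each compact $K\subset W$ there is $T_K$ such that every trajectory from $K$ visits $B$ during $[1,T_K]$. Applying this repeatedly to $\bar B\cap W$ shows that the forward orbit of $\bar B\cap W$ is a compact set $K_0$.

Let $S$ be a sphere enclosing $K_0$ and $\bar B$. Then $\phi_{T_S}(S)\subset K_0$. There are no periodic points on $S$, so $(\phi_t(p)-p)/t$, $0<t\le T_S$, is a nonvanishing homotopy from $F$ to a field pointing into $S$. The latter has degree $(-1)^3$. ∎

**Remark 2.** If $\mathcal E(F)=\varnothing$, then every continuous field $G\perp F$ vanishes somewhere on each sphere centered at the target. Otherwise $F\cos\alpha+G\sin\alpha$ would deform $F$ into $-F$ on that sphere and force degree zero. We therefore track only the heading.

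For the field (3), put $n=F/\|F\|$ and $b=R^{\rm T}n$. Let $\theta\in[0,\pi]$ be the angle between $e_x$ and $b$. Set $a=(e_x\times b)/\sin\theta$ if $0<\theta<\pi$, and $a=e_z$ otherwise. For $k_v,k_w>0$ and $p\neq0$, define
$$v=k_v\|p\|,\qquad \Omega=R^{\rm T}(n\times\dot n)+k_w\sqrt\theta\,a,\qquad \dot n=v\,\frac{\partial n}{\partial p}Re_x.\tag{8}$$
This law is discontinuous at $\theta=\pi$, where solutions are understood to have the prescribed right derivative.

**Theorem 2.** *For every $p(0)\ne0$ and every $R(0)$, the closed loop (2), (8) satisfies $p\to0$ exponentially and $Re_x\to e_x$. The inputs are bounded along each solution.*

*Proof.* Since $|\dot\rho|\le k_v\rho$, the position reaches neither the origin nor infinity in finite time. We have
$$\dot b=-\Omega\times b+R^{\rm T}\dot n=-k_w\sqrt\theta\,a\times b,$$
so $\dot\theta=-k_w\sqrt\theta$. Hence $\theta=0$ for $t\ge2\sqrt\pi/k_w$, and from then on the robot follows an integral curve of (3).

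The remaining length $\ell$ of that curve satisfies $\rho\le\ell\le10\rho$, so $\dot\ell=-k_v\rho\le-k_v\ell/10$. The heading converges by Theorem 1. Finally, $n'$ is bounded by (4) and (7), and $|\dot\tau|\le k_v$. Thus $\dot n$ is bounded. ∎

## IV. Lower Bound on the Degree

We now show that degree two is insufficient. The argument is a local analysis at the target, which in most cases produces two trajectories arriving from opposite directions. Such trajectories come from the next two lemmas. The first collects classical facts [11], [12].

**Lemma 2.** *Let $F$ be analytic near its zero at the origin.*

1. *Give the coordinates $p_i$ positive rational weights $w_i$. Suppose that every monomial of $F_i$ has weight at least $w_i+1$, and let $F_i^0$ collect those of weight exactly $w_i+1$. If $\dot p=F^0(p)$ has a solution $p_i=\xi_it^{-w_i}$, then $\dot p=F(p)$ has a solution $p_i=(\xi_i+o(1))t^{-w_i}$ as $t\to\infty$.*
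2. *Write $p=(x,w)$ and $F=(F_1,F_\perp)$. Let $\hat w=o(x)$ be a real formal power series in $x^{1/l}$, for a positive integer $l$, such that $F_1(x,\hat w)\,d\hat w/dx=F_\perp(x,\hat w)$. If $F_1(x,\hat w)$ has a negative leading coefficient, then some trajectory tends to the origin as $t\to\infty$ with $x>0$ and $w=o(x)$.*

*Proof.* 1) Choose a positive integer $l$ with all $lw_i$ integral, and put $q_i=t^{w_i}p_i$, $r=t^{-1/l}$. In the time $\log t$ we obtain the analytic system
$$q_i'=w_iq_i+F^0_i(q)+O(r),\qquad r'=-r/l.$$
The stable subspace of the equilibrium $(\xi,0)$ projects onto the $r$-axis. Its stable manifold therefore contains a trajectory with $r>0$.

2) A formal power series solution of $s^j\,dv/ds=\Phi(s,v)$, with $\Phi$ smooth, is the Taylor series of a smooth solution [12, Thm. 7.1]. Put $x=s^l$, and let $m$ be the order of $F_1(x,\hat w)$ in $s$. Substitute $w=w_N(s)+s^Nv$, where $N>m$ and $w_N$ is the part of $\hat w$ below order $N$. Then $F_1$ is $s^m$ times a negative analytic function. Hence the equation $dw/dx=F_\perp/F_1$ takes the form just quoted. Its smooth solution gives, for $s>0$, an invariant curve on which $\dot x<0$. ∎

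**Lemma 3.** *Let $f$ be analytic near the origin of $\mathbb R^3$, with no constant or linear term, and suppose that $f(x,0,0)<0$ for small $x>0$. Then $\dddot x=f(x,\dot x,\ddot x)$ has a solution with $x>0$, $x\to0$ and $(\dot x,\ddot x)=o(x)$ as $t\to\infty$.*

*Proof.* See the Appendix. ∎

**Theorem 3.** *Let $F$ be a real analytic VF on $\mathbb R^3$, and let $A$ be its Jacobian at the origin.*

1. *If $\mathcal E(F)$ is finite, then $A^2=0$.*
2. *If $F$ is polynomial of degree at most two, then $\mathcal E(F)$ contains a nonconstant curve.*

*Proof.* Suppose that $\mathcal E(F)$ is finite. Then $F(0)=0$, the set $\mathcal E(F)$ consists of zeros, and every nonconstant trajectory is navigated. We use two consequences, both invariant under analytic changes of coordinates.

- **(U)** All nonconstant trajectories tending to the origin have the same limit of $p/\|p\|$.
- **(I)** The origin is an isolated zero of negative index.

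Property (U) follows from Definition 1. To prove (I), let $q$ be another zero. A small closed ball around $q$ contains no forward orbit other than $q$.

This makes $q$ asymptotically stable for $-F$. Indeed, instability would give forward orbit segments of $F$ inside a smaller ball, running from its boundary to points tending to $q$. Their durations tend to infinity, so their limit would be a forward orbit in the ball. Attractivity follows because $\{q\}$ is the only nonempty invariant subset of the ball.

Thus $q$ has index $-1$ for $-F$ [10, §52] and index $+1$ for $F$. The indices sum to $-1$ by Lemma 1, which proves (I).

1) Suppose that $A$ has an eigenvalue $\mu$ with negative real part and eigenvector $v$, taken real if $\mu$ is real. Then there are solutions $\pm\operatorname{Re}(e^{\mu t}v)+o(e^{t\operatorname{Re}\mu})$ [13, Ch. X], contrary to (U). If some eigenvalue has positive real part, the center-stable manifold theorem [14] shows that the points converging to the origin form a null set. Hence the spectrum is $\{0,\pm i\beta\}$ for some real $\beta$.

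Suppose that $\beta\ne0$. Choose linear coordinates $(x,w)$ along the kernel and the rotation plane, and solve $F_\perp=0$ by $w=\psi(x)$. The rotation block has positive determinant, so (I) gives
$$F_1(x,\psi(x))=-\gamma x^k+\cdots,\qquad \gamma>0,\quad k\text{ odd}.$$
The block is invertible and $F_1$ has no linear term. Therefore $F_\perp=F_1\,d\hat w/dx$ determines a formal series $\hat w=O(x^2)$ recursively. This equation gives $\hat w-\psi=O(x)F_1(x,\hat w)$, so $F_1(x,\hat w)$ also begins with $-\gamma x^k$. Lemma 2(2), applied to $x$ and to $-x$, contradicts (U).

Thus $A$ is nilpotent. If $A^2\ne0$, there is a linear coordinate $x$ such that $(x,\dot x,\ddot x)$ are local coordinates. In these coordinates $\dddot x=f(x,\dot x,\ddot x)$, where $f$ has no constant or linear term. The index of $F$ equals the one-dimensional index of $f(x,0,0)$. By (I), $xf(x,0,0)<0$ for small $x\ne0$. Lemma 3, applied to $x$ and to $-x$, again contradicts (U).

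2) Let $F$ have degree at most two, still with $\mathcal E(F)$ finite. There can be no invariant line through the origin with dynamics $\dot s=\alpha s^2$, because one of its rays would be exceptional. A homogeneous quadratic field has such a line, in $\mathbb R^3$ by the hairy ball theorem and in $\mathbb R^2$ because a binary cubic form has a real root. In particular $A\neq0$.

By 1), in suitable linear coordinates,
$$\dot x=y+Q_1,\qquad \dot y=Q_2,\qquad \dot z=Q_3,\tag{9}$$
where the $Q_i$ are quadratic forms. Write
$$Q_2(x,0,z)=b_1x^2+b_2xz+b_3z^2,\qquad Q_3(x,0,z)=c_1x^2+c_2xz+c_3z^2.\tag{10}$$
With $w=y+Q_1$ as a local coordinate in place of $y$, the system becomes
$$\dot x=w,\qquad\dot w=f(x,w,z),\qquad\dot z=g(x,w,z).$$
Here $f$ and $g$ have no constant or linear terms, and their quadratic parts on $w=0$ are the forms (10).

*Case $b_1\ne0$.* Changing the signs of $x$ and $y$ if necessary, assume $b_1>0$. For the weights $(2,3,2)$, the truncated field is $(w,\,Q_2(x,0,z),\,0)$. It has the solution $x=6/(b_1t^2)$, $w=\dot x$, $z=0$. By Lemma 2(1) and (U), every nonconstant trajectory eventually satisfies $x>0$ and $(w,z)=o(x)$.

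On each of them $\ddot x\ge b_1x^2/2$ eventually. Since $x,\dot x\to0$, this gives $\dot x<0$ and $\dot x^2\ge b_1x^3/3$. Hence $\|p(t)\|=O(t^{-2})$.

The divergence of (9) is a linear form, so it is integrable along each such trajectory. By Liouville's formula, $\det(\partial\phi_t/\partial p)$ has a positive limit for almost every $p$. By Egorov's theorem, $\phi_j\to0$ uniformly on some set $K$ of positive measure as $j\to\infty$ through the integers. Then $\operatorname{vol}\phi_j(K)\to0$, which contradicts Fatou's lemma.

*Case $b_1=0$.* If $c_1=0$, the $x$-axis is an invariant line of the excluded kind. If $b_2=b_3=0$, the plane $y=0$ is invariant and carries a homogeneous quadratic field, which is also excluded. Hence $c_1\neq0$ and $(b_2,b_3)\ne0$.

The index of $F$ is minus the index of the planar map $\Gamma(x,z)=(f,g)(x,0,z)$. By (I), $\Gamma$ has positive index. If $b_2=0$, the quadratic part of $\Gamma$ vanishes only at the origin and its first component does not change sign. The index would then be zero. Thus $b_2\ne0$. Replacing $x$ by $x+b_3z/b_2$ in (9), we may assume that $b_3=0$.

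The zero set of $f(x,0,z)=b_2xz+\cdots$ consists of four half-branches tangent to the axes. On the two tangent to the $x$-axis, $g$ has the sign of $c_1$. Let $j$ be the number of the other two on which $g$ has the opposite sign. Following $\Gamma$ around a small circle shows that its index is $-j\operatorname{sgn}(b_2c_1)$. Therefore $b_2c_1<0$.

For the weights $(3/2,\,5/2,\,2)$, the truncated field is $(w,\,b_2xz,\,c_1x^2)$. It has the two real solutions
$$x=\pm\sqrt{-\frac{15}{2b_2c_1}}\;t^{-3/2},\qquad w=\dot x,\qquad z=\frac{15}{4b_2}\,t^{-2}.$$
By Lemma 2(1), two trajectories of $F$ arrive from opposite directions, contrary to (U).

Hence $\mathcal E(F)$ is infinite. Either it contains a nonconstant orbit, or the algebraic set $\{F=0\}$ is infinite and so contains a curve avoiding the origin [15]. ∎

Theorems 1 and 3 solve the first part of the Motion Planning Problem.

**Corollary 1.** *The least degree of a polynomial VF on $\mathbb R^3$ with empty exceptional set is three. The answer is the same if finitely many exceptional points are allowed, or if global asymptotic stability is also required.*

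## V. Motion Planning in Obstacle-Cluttered Environments

Ball-like obstacles force a navigation function to have saddle points [7]. To remove the resulting exceptional trajectories, we blow up the target to a projective plane and move all critical points onto that plane. A polynomial change of variables then makes all arrival directions equal. The blow-up and the approximation are standard tools of real algebraic geometry [15]. The change of variables is supplied by the next lemma.

**Lemma 4.** *Write $p=(x,w)$ with $w\in\mathbb R^2$, and define*
$$\Psi(p)=\big(\xi,\ (\xi^2+\|w\|^2)\,w\big),\qquad \xi=x\|p\|^2+\|w\|^2.\tag{11}$$

1. *$\Psi$ is a polynomial homeomorphism of $\mathbb R^3$ fixing the origin, with positive Jacobian determinant elsewhere.*
2. *Let $q(s)$ be a nonconstant arc, analytic at $s=0$, with $q(0)=0$ and $\lim_{s\downarrow0}q/\|q\|\ne e_x$. Then $\Psi^{-1}(q(s))$, traversed as $s\downarrow0$, has limiting unit tangent $e_x$.*

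*Proof.* 1) The map $(x,w)\mapsto(\xi,w)$ is an increasing bijection in $x$ for each $w$, with derivative $3x^2+\|w\|^2$. The map $(\xi,w)\mapsto(\xi,(\xi^2+\|w\|^2)w)$ is a radial bijection in $w$ for each $\xi$, with determinant $(\xi^2+\|w\|^2)(\xi^2+3\|w\|^2)$. The map $\Psi$ is their composition.

2) Put $p(s)=\Psi^{-1}(q(s))$. The hypothesis gives a constant $K$ with $\xi\le K(\xi^2+\|w\|^2)\|w\|$ for small $s$. Since $p\to0$, we obtain $\xi\le2K\|w\|^3\le\|w\|^2/2$. By (11),
$$\|w\|^2\le-2x\|p\|^2,$$
so $p/\|p\|\to-e_x$. The map $\Psi^{-1}$ is continuous and semialgebraic, so $p(s)$ is a convergent Puiseux series. Its leading term is $-\alpha s^me_x$ with $\alpha,m>0$. Termwise differentiation proves the claim. ∎

**Theorem 4.** *Let Assumption 1 hold.*

1. *There is a polynomial OA-VF that points strictly out of every obstacle and navigates every point of $W\setminus\{0\}$ along a path in $W$.*
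2. *Suppose that each obstacle is diffeomorphic to a ball. If all trajectories from $W$ of a polynomial VF $F$ stay in $W$ and converge to the origin, then $F$ has degree at least $\sqrt{M+1}$. If $M\ge1$, the origin is not Lyapunov stable.*

*Proof.* 1) We work in the variable $q=\Psi(p)$. Consider the blow-up
$$\mathcal B=\{(q,\Pi)\in\mathbb R^3\times\mathbb R^{3\times3}:\ \Pi=\Pi^{\rm T}=\Pi^2,\ \operatorname{tr}\Pi=1,\ \Pi q=q\}.$$
It is an analytic 3D manifold, and $\mathcal D=\{q=0\}$ is a projective plane in it. The complement of $\mathcal D$ is identified with $\mathbb R^3\setminus\{0\}$ by $\Pi=qq^{\rm T}/\|q\|^2$. Let $\tilde W$ be the part of $\mathcal B$ over $\Psi(W)$. Choose $r$ so that the images of the obstacles lie in $\|q\|<r$.

Choose a Morse function $h$ on $\tilde W$ that equals $\|q\|$ for $\|q\|\ge r$. Require it to be locally constant on $\partial\tilde W$, with positive derivative in the direction leaving $\tilde W$. It has finitely many critical points. Let $G_0=-\nabla h$, for a metric in which their Hessians have eigenvalues $\pm1$.

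The interior of $\tilde W\cap\{\|q\|<r\}$ is connected. We may therefore transport $h$ and $G_0$ by a diffeomorphism compactly supported there so that two conditions hold:

- all critical points lie on $\mathcal D$;
- at $o=(0,e_xe_x^{\rm T})$, the field $G_0$ is $(\dot q,\dot\Pi)=(e_x,0)$.

For matrices $L$ and vectors $a$, the polynomial fields
$$\big(Lq,\ (I-\Pi)L\Pi+\Pi L^{\rm T}(I-\Pi)\big)\qquad\text{and}\qquad(\Pi a,\ 0)$$
are tangent to $\mathcal B$ and span each of its tangent spaces. Write $G_0$ as a finite combination of them with smooth coefficients. On $\tilde W\cap\{\|q\|\le3r\}$, approximate the coefficients in $C^1$ by polynomials having the same first-order jets at the critical points. Call the resulting field $G_1$, and put
$$G=G_1-\big(\|q\|^2/4r^2\big)^m\,(q,\ 0).$$

Near a critical point, the derivative of $h$ along $G_0$ is at most a negative constant times the squared distance to that point. For a close enough approximation, $G_1$ therefore decreases $h$ strictly away from the critical points in $\|q\|\le3r$. For large $m$, the field $G$ does so on all of $\tilde W$, for the following reasons.

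- On $\|q\|\le r$, the added term tends to zero in $C^1$, and its first-order jets on $\mathcal D$ vanish.
- On $r\le\|q\|\le3r$, both terms decrease $h=\|q\|$.
- On $\|q\|\ge3r$, the added term dominates $G_1$, which has polynomial growth.

The same choices ensure that $G$ points strictly into $\tilde W$ on its boundary and that $e_x\cdot\dot q>0$ at $o$. Tangency to $\mathcal B$ then gives $\dot q=\alpha e_x$ at $o$, with $\alpha>0$. Since $h$ is proper and bounded below, every trajectory of $G$ in $\tilde W$ converges to a critical point.

Consider a trajectory starting outside $\mathcal D$, and stop it if it meets $\mathcal D$. If it does so at time $t_0$, it ends as an arc analytic in $s=t_0-t$. Otherwise it converges to $\mathcal D$ within the analytic stable manifold of a critical point. The linear part on that manifold is $-I$, so Poincaré's linearization theorem makes the trajectory analytic in $s=e^{-t}$ at $s=0$.

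In either case $q\to0$, and $q/\|q\|$ tends to a unit vector in the range of the final $\Pi$. This vector could be $e_x$ only if the endpoint were $o$. But a trajectory reaching $o$ has $q\sim\alpha(t-t_0)e_x$ with $t<t_0$, so its limiting direction is $-e_x$. Lemma 4(2) thus applies to every trajectory.

Substitute $\Pi=qq^{\rm T}/\|q\|^2$ in the $q$-component of $G$ and multiply by a high power of $\|q\|^2$. This gives a polynomial field $\bar G$ with $\bar G(0)=0$. Define
$$F_{OA}(p)=\operatorname{adj}\!\Big(\frac{\partial\Psi}{\partial p}\Big)\,\bar G(\Psi(p)),$$
where $\operatorname{adj}$ denotes the adjugate. This field is polynomial, and away from the origin it is a positive multiple of the pullback of $G$. It therefore follows the pulled-back curves, which reach the origin with tangent $e_x$ by Lemma 4. The arrival takes infinite time because $F_{OA}(0)=0$.

2) The origin is the only zero of $F$ in $W$. On an obstacle boundary, $F$ has a nonnegative component along the normal pointing out of the obstacle. It is therefore homotopic to that normal through nonvanishing fields, and has Brouwer degree $1$ there. By Lemma 1, the origin has index $-(M+1)$. An asymptotically stable zero has index $-1$, which proves the assertion about stability.

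Let $k$ be the polynomial degree of $F$. Choose a unit vector $a$ such that both $a$ and $-a$ are regular values of $F/\|F\|$ on a small sphere around the origin. Together they have at least $2(M+1)$ preimages. These are nondegenerate common zeros of the equation of the sphere and the two components of $F$ orthogonal to $a$. Bézout's theorem gives $2(M+1)\le2k^2$. ∎

**Remark 3.** Theorem 4(1) is an existence result and gives no upper bound on the degree. It concerns integral curves, so it applies to a robot whose heading is initially aligned with the field and is kept aligned by the feedforward term in (8). We do not claim that (8) prevents collisions while an initial heading error decays.

## VI. Conclusion

In obstacle-free 3D space, the exceptional curve of the quadratic field in [1] is unavoidable at degree two and disappears at degree three. The cubic field also gives a stable target and a linear bound on path length. Polynomial fields without exceptional positions exist among static smooth compact obstacles with connected free space, although ball-like obstacles force instability and a growing degree. The optimal degree among obstacles remains open, as does the least degree for which every path also has bounded curvature.

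## Appendix: Proof of Lemma 3

We use the classical Newton polygon method. The statement was suggested by van der Hoeven's intermediate value theorem for differential polynomials [16], which the proof does not use.

With $y=\dot x$ and $z=\ddot x$, write
$$f=-g(x)+c(x)y+b(x)y^2+a(x)z+\mathcal R,$$
where $\mathcal R$ lies in the ideal generated by $y^3,yz,z^2$, and $g>0$ for small $x>0$. Put
$$\sigma=\min\Big\{\frac{\operatorname{ord}g-1}3,\ \frac{\operatorname{ord}c}2,\ \operatorname{ord}b+1,\ \operatorname{ord}a\Big\}>0,\qquad \mu=1+\sigma.$$
Give $x,y,z$ the weights $1,\,1+\sigma,\,1+2\sigma$. Every monomial of $f$ has weight at least $1+3\sigma$. Those of exactly this weight form
$$f^0=-g_0x^{1+3\sigma}+c_0x^{2\sigma}y+b_0x^{\sigma-1}y^2+a_0x^\sigma z,$$
where $g_0\ge0$ and the four coefficients are not all zero.

For $U>0$, the function $x=(\sigma Ut)^{-1/\sigma}$ satisfies $\dot x=-Ux^\mu$. It solves $\dddot x=f^0$ exactly when
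$$E(U):=\mu(1+2\sigma)U^3+(\mu a_0+b_0)U^2-c_0U-g_0=0.$$
If $E$ has a positive root, Lemma 2(1), with the weights divided by $\sigma$, gives the required solution. Otherwise $E>0$ on $(0,\infty)$. Then $g_0=0$ and $c_0\le0$, and $c_0=0$ implies $\mu a_0+b_0\ge0$. Two cases remain.

*1) Either $c_0<0$, or $c_0=a_0=0$ and $b_0>0$.*

For small $x>0$, the equation $-g+cy+by^2=0$ has a root $y\sim-Ux^m$ with $U>0$ and rational $m>1+\sigma$. In the first alternative it is the root $y\sim g/c$. In the second, the two roots have opposite signs and both are $o(x^{1+\sigma})$.

Put $y=x^m\eta$, and let $x^\kappa\pi(\eta)$ be the lowest-order part of $-g+cy+by^2$. Then $-U$ is a simple root of $\pi$. Indeed, either $\pi$ consists of two terms of consecutive degrees, or it is a quadratic with roots of opposite signs.

The curve $y=y(x)$, $z=yy_x$ is invariant when
$$y\,(yy_x)_x=f(x,y,yy_x).\tag{12}$$
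The left side and $\mathcal R$ have order at least $3m-2$, and $a\,yy_x$ has order at least $\operatorname{ord}a+2m-1$. In the first alternative, $\kappa=2\sigma+m$ and $\operatorname{ord}a\geq\sigma$. In the second, $\kappa\le\sigma+2m-1$ and $\operatorname{ord}a>\sigma$. In both, these three terms have order greater than $\kappa$.

For some positive integer $l$, equation (12) thus reads $\pi(\eta)=x^{1/l}N$. Here $N$ is a power series in $x^{1/l}$ whose coefficients are polynomials in $\eta$, $x\eta_x$ and $x^2\eta_{xx}$. Since $\pi'(-U)\ne0$, it determines a formal solution $\eta=-U+\cdots$ recursively. Lemma 2(2) gives the required trajectory.

*2) $c_0=0$ and $a_0\ne0$.*

Now $\sigma=\operatorname{ord}a$ is an integer. Substitute $y=-x^\mu U$ and $z=x^{1+2\sigma}V$, and use the time $d\tau=x^\sigma dt$. We obtain the analytic system
$$\begin{aligned}x'&=-xU,\qquad U'=\mu U^2-V,\\ V'&=a_0V+b_0U^2+(1+2\sigma)UV-\tilde g(x)+O\big(|x|(|U|+|V|)\big),\end{aligned}$$
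where $\tilde g=g/x^{1+3\sigma}$ vanishes at $0$ and is positive for small $x>0$. The eigenvalues at the origin are $0,0,a_0$. There is a $C^4$ center manifold $V=\Theta(x,U)$ with $\Theta_U(0,0)=0$ [14]. On it,
$$-xU\,\Theta_x+(\mu U^2-\Theta)\,\Theta_U=V'.\tag{13}$$

At $U=0$, equation (13) gives $(a_0+o(1))\Theta=\tilde g$. Thus $a_0U'<0$ there for small $x>0$.

At $x=0$, it gives $a_0U'=(\mu a_0+b_0)U^2+O(U^3)$. If $\mu a_0+b_0=0$, the next order gives $a_0U'=\mu(1+2\sigma)U^3+O(U^4)$. In either event, we can choose small $U_0,x_0>0$ such that $a_0U'>0$ on $U=U_0$ and $a_0U'<0$ on $U=0$, for $0<x\le x_0$.

In the rectangle $(0,x_0]\times[0,U_0]$, the coordinate $x$ is nonincreasing. If $a_0<0$, the rectangle is positively invariant. If $a_0>0$, trajectories cross both horizontal sides strictly outwards. The points of the side $x=x_0$ that leave through the bottom and through the top then form disjoint, nonempty, relatively open sets, so some point never leaves.

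On a trajectory that stays in the rectangle, $x\to0$. Otherwise its limit set would be an invariant subset of a line $x=x_*>0$. That set would lie in $U=0$, where $U'\ne0$, which is impossible. Since $U$ and $V$ are bounded, $(y,z)=o(x)$. The original time tends to infinity because the origin is an equilibrium. ∎
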